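# How Many Planners Does It Take to Explain Linear Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Chen observed that a classifier's decisions can be read as the choice of a budget-constrained social planner, and that $n$ individuals in $\mathbb R^d$ admit only $O(n^d)$ linear classifications. Hence $O(n^d)$ vectors of welfare weights explain every linear classifier. Because one planner selects $n+1$ allocations as her budget varies, one might hope to save a factor of $n$. We construct populations that require
$$n^d\,2^{-O((\log n)^{1/d})}$$
planners. Equivalently, they admit this many pairwise Pareto-incomparable linear classifications. Earlier geometric constructions lose a factor $2^{O(\sqrt{\log n})}$ in every dimension, so ours improves on them for all $d\ge3$. We then consider populations with $s$ categorical types and one numerical score. These can require $n^{d-1/F_{s-d+1}-o(1)}$ planners, where $F_j$ is the $j$th Fibonacci number, and in the plane this exponent is exact. As consequences, we improve the lower bound on the number of pieces of a continuous piecewise affine function, and we show that the exponent in Dumitrescu's bound for monotone paths among lines with $s$ slopes is tight for every $s\ge 4$. Tightness was previously known up to five slopes.

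## 1 Introduction

In 1938, Paul Samuelson proposed that economists build the theory of the consumer on her observed choices [1]. The proposal has force because a single preference must account for many choices at once. If we may invent a new preference for each choice, we can rationalize anything and have explained very little.

Hu and Chen [2] bring a similar inversion to machine learning. They treat a positive classification as a good and ask which welfare weights would lead a social planner to distribute that good as the classifier does. Their Proposition 1 supplies weights for any loss-minimizing classification, and their Theorem 1 gives an $O(n^dd)$ bound for listing the linear classifications of a population. Together these suggest an audit: draw up a catalog of planners, at most one per labeling, and examine the values that each one holds. How long must this catalog be? Do linear classifiers express a modest number of views about who deserves priority, applied at different budgets? Or can almost every classifier need a view of its own?

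In Section 3, we identify the length of the shortest catalog with the largest number of linear classifications of which none Pareto dominates another. For data in general position, counting places this number between $\Omega(n^{d-1})$ and $O(n^d)$.

Section 4 contains our first main result. In the worst case, the one-planner-per-labeling catalog can be shortened by a factor of at most $2^{O((\log n)^{1/d})}$. The obstruction persists among classifiers that satisfy exact demographic parity, and it has a counterpart for approximate explanations.

Section 5 contains our second main result, which asks how varied a population must be for this to happen. Suppose that individuals fall into $s$ types and otherwise differ only in one score. In the plane, the worst-case exponents for $s=4,5,6,7,8,\dots$ turn out to be exactly
$$\tfrac32,\ \tfrac53,\ \tfrac95,\ \tfrac{15}8,\ \tfrac{25}{13},\ \dots$$
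In every dimension, the exponent approaches $d$ at least exponentially fast in $s$.

### 1.1 Related Work

Kalai, Rubinstein and Spiegler [3] measure the complexity of a choice function by the number of orderings needed to rationalize it. The convex dimension of Edelman and Saks [4] is a combinatorial relative. Our count of planners is a measure of the same kind, and its reduction to antichains is a standard use of Dilworth's theorem [5].

The closest mathematical work is in discrete geometry. Pinchasi and Rote [6] relate antichains of linearly separable planar sets to monotone paths in line arrangements. Paths of length $\Omega(n^{3/2})$, $\Omega(n^{5/3})$ and $\Omega(n^{7/4})$ are due to Sharir (see [7]), Matoušek [7], and Radoičić and Tóth [8]. Balogh, Regev, Smyth, Steiger and Szegedy [9] reached $n^22^{-O(\sqrt{\log n})}$. The case $d=2$ of our Theorem 1 is therefore known [6, 9].

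Zanotti [10] lifts the planar construction to a continuous piecewise affine function on $\mathbb R^{d-1}$ with $n$ affine components and $n^d2^{-O(\sqrt{\log n})}$ pieces. The same lifting idea applies to antichains, so we take this as the bound to beat and do not claim the leading exponent $d$ as new. The new feature of Theorem 1 is that additional dimensions reduce the loss.

Dumitrescu [11] proves upper bounds with Fibonacci exponents for arrangements with few slopes. The constructions of Sharir and Matoušek match them for four and five slopes. To our knowledge, no matching construction was known for six or more.

Three of our tools come from elsewhere. Placing shrunken copies of a configuration at the points of a grid is the method of [7, 8, 9]. The use of algebraic numbers as badly approximable vectors is classical [12]. The sets with small sums of dilates in Section 5 follow Konyagin and Łaba [13].

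## 2 Problem Formalization

A *population* is a list $\mathcal X=(\mathbf x_1,\dots,\mathbf x_n)$ of points in $\mathbb R^d$. The dimension $d\ge2$ is fixed, implied constants may depend on it, and logarithms are base 2. An individual's *type* is the vector of her first $d-1$ features, and her *score* is the last feature.

An *allocation* is a set $S\subseteq[n]$ of recipients. It is *linear* if $S=\{i:\boldsymbol\theta\cdot\mathbf x_i+b>0\}$ for some $\boldsymbol\theta$ and $b$. There are at most $2\sum_{j=0}^d\binom{n-1}{j}$ linear allocations, with equality in general position [14]. We use only this count, and not the enumeration procedure of [2].

Individual $i$ gains utility $m_i>0$ from the good. Thus $S$ Pareto dominates $S'$ exactly when $S\supsetneq S'$. A family of pairwise Pareto-incomparable allocations is an *antichain*.

A *planner* is a vector $\mathbf w$ of positive welfare weights summing to one. Given a budget $B$, she maximizes $\sum_{i\in S}w_im_i$ subject to $|S|\le B$.

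**Definition 1.** A planner *explains* $S$ if $S$ is her unique optimum at budget $|S|$. We write $\pi(\mathcal X)$ for the least number of planners that together explain all linear allocations of $\mathcal X$.

Uniqueness is needed for the question to have content. The weights $w_i\propto1/m_i$ derived in [2] leave the planner indifferent among all allocations of a given size. Raising those weights slightly on $S$ yields an explanation of $S$ in our sense.

## 3 Correspondence between Planners and Separated Point Sets

We first remove the weights from the problem.

**Proposition 1.** *$\pi(\mathcal X)$ equals the size of the largest antichain of linear allocations.*

*Proof.* A planner explains $S$ exactly when $w_im_i>w_jm_j$ for all $i\in S$ and $j\notin S$. If she explains both $S$ and $S'$, there cannot be both an $i\in S\setminus S'$ and a $j\in S'\setminus S$. The allocations she explains therefore form a chain under inclusion. Conversely, the weights $w_i\propto(1+|\{S\in\mathcal C:i\in S\}|)/m_i$ explain every member of a chain $\mathcal C$. By Dilworth's theorem, the least number of chains covering a finite poset is the size of its largest antichain. ∎

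A chain has at most $n+1$ members. In general position, then,
$$\Omega(n^{d-1})\le\pi(\mathcal X)\le O(n^d).$$

We build antichains in a dual space, where points stand for classifiers and hyperplanes stand for individuals.

**Definition 2.** A *test* is a pair $(\mathbf a,c)$ with *normal* $\mathbf a\in\mathbb R^d$ and *threshold* $c\in\mathbb R$. A finite set of tests *separates* a finite set $P\subset\mathbb R^d$ if, for every **ordered** pair of distinct points $\mathbf p,\mathbf q\in P$, some test satisfies
$$\mathbf a\cdot\mathbf p>c>\mathbf a\cdot\mathbf q .$$
The set of tests is *upright* if some $\mathbf v$ has $\mathbf a\cdot\mathbf v>0$ for all of its normals.

Both properties survive small perturbations of the tests. They also survive a linear change of coordinates, with the dual change applied to the normals.

**Lemma 1.** *Suppose that $P$ is separated by an upright set of at most $n$ tests with at most $s$ distinct normals. Then some population of $n$ individuals with at most $s$ types has $\pi\ge|P|$. So does some population of $n$ individuals in general position.*

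*Proof.* Choose coordinates in which $\mathbf v=\mathbf e_d$, so that every normal has $a_d>0$. Associate an individual with each test and a classifier with each $\mathbf p\in P$ by
$$\mathbf x=(a_1,\dots,a_{d-1},-c)/a_d,\qquad \boldsymbol\theta=(p_1,\dots,p_{d-1},1),\qquad b=p_d .$$
Then $\boldsymbol\theta\cdot\mathbf x+b=(\mathbf a\cdot\mathbf p-c)/a_d$. For each ordered pair of classifiers, some individual is strictly accepted by the first and strictly rejected by the second. The allocations thus form an antichain of size $|P|$. Tests with the same normal give individuals of the same type. The strict inequalities persist if we pad the population with individuals of an existing type, and also if we then perturb it into general position. ∎

Separated sets can be nested inside one another.

**Lemma 2.** *Suppose that $T$ separates $P$ and $T'$ separates $Q$. For all small $\tau>0$, the set $Q+\tau P$ has $|Q||P|$ points and is separated by*
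$$T'\ \cup\ \{(\mathbf a,\ \mathbf a\cdot\mathbf q+\tau c):(\mathbf a,c)\in T,\ \mathbf q\in Q\}.$$

*Proof.* Consider $\mathbf q+\tau\mathbf p$ and $\mathbf q'+\tau\mathbf p'$. If $\mathbf q\ne\mathbf q'$, the test in $T'$ for $(\mathbf q,\mathbf q')$ still works when $\tau$ is small. If $\mathbf q=\mathbf q'$ and $\mathbf p\neq\mathbf p'$, use the copy at $\mathbf q$ of the test for $(\mathbf p,\mathbf p')$. ∎

Write $\mathbf a\cdot Q=\{\mathbf a\cdot\mathbf q:\mathbf q\in Q\}$. Lemma 2 multiplies the number of points by $|Q|$, but it replaces an old test by only $|\mathbf a\cdot Q|$ tests. Our aim is to keep $|\mathbf a\cdot Q|$ near $|Q|^{1/d}$.

The *midpoint tests* of $\mathbf a$ on $Q$ are the $|\mathbf a\cdot Q|-1$ tests whose thresholds lie halfway between consecutive elements of $\mathbf a\cdot Q$. They handle every ordered pair in $Q$ with $\mathbf a\cdot\mathbf p>\mathbf a\cdot\mathbf q$.

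## 4 A Population that Requires Nearly One Planner per Labeling

**Theorem 1.** *For every $d\ge2$ there is a constant $c_d$ such that, for all large $n$, some population of $n$ individuals in general position in $\mathbb R^d$ has*
$$\pi(\mathcal X)\ \ge\ n^d\,2^{-c_d(\log n)^{1/d}} .$$

### 4.1 Separating a Grid with Short Normals

The normals $\pm\mathbf e_j$ separate a grid cheaply, but they are not upright. We show that upright integer normals of length $O(H)$ suffice for a grid of side $H^{d-1}$. The exponent $d-1$ is the source of our gain over the planar construction.

Let $\alpha=2^{1/d}$ and $\mathbf v=(1,\alpha,\dots,\alpha^{d-1})$.

**Lemma 3.** *There is a constant $K=K(d)\ge2$ with the following property. For every integer $H\ge1$ there is a set $U_H\subset\mathbb Z^d$ of at most $2d$ vectors such that*

1. *every $\mathbf a\in U_H$ has $\mathbf a\cdot\mathbf v>0$ and $\|\mathbf a\|_1\le KH$;*
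2. *for every nonzero $\mathbf t\in\mathbb Z^d$ with $\|\mathbf t\|_\infty\le H^{d-1}$, some $\mathbf a\in U_H$ has $\mathbf a\cdot\mathbf t>0$.*

*Proof.* Let $\mathbf a\in\mathbb Z^d$ be nonzero. Since $x^d-2$ is irreducible, $\mathbf a\cdot\mathbf v$ is a nonzero algebraic integer. Its images under the $d$ complex embeddings of $\mathbb Q(\alpha)$ have modulus at most $2\|\mathbf a\|_1$, and their product is a nonzero integer. Hence
$$|\mathbf a\cdot\mathbf v|\ge(2\|\mathbf a\|_1)^{-(d-1)}.\tag{1}$$

Write $\mathbf a'=(a_2,\dots,a_d)$. For $R\ge1$, the map $\Phi(\mathbf a)=(R^{d-1}\mathbf a\cdot\mathbf v,\ \mathbf a'/R)$ has determinant one. If $\|\Phi(\mathbf a)\|_\infty\le1$, then $\|\mathbf a'\|_1\le(d-1)R$ and $|a_1|\le1+2\|\mathbf a'\|_1$, so $\|\mathbf a\|_1\le3dR$. By (1), every nonzero vector of the lattice $\Phi(\mathbb Z^d)$ therefore has sup norm at least $(6d)^{-(d-1)}$.

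By Minkowski's second theorem [12], the successive minima in the sup norm of a lattice of determinant one have product at most one. Our lattice thus contains $d$ independent vectors of sup norm at most $(6d)^{(d-1)^2}$. Rounding coefficients with respect to these vectors shows that every point of $\mathbb R^d$ is within sup distance
$$\kappa=d\,(6d)^{(d-1)^2}$$
of the lattice. This bound does not depend on $R$.

Set $R=10d\kappa H$. For each of the $2(d-1)$ targets $(2\kappa,\pm d\kappa\,\mathbf e_j)$, where $\mathbf e_j$ is a coordinate vector of $\mathbb R^{d-1}$, place in $U_H$ an integer vector whose image is within $\kappa$ of that target. The vector satisfies
$$\kappa\le R^{d-1}\mathbf a\cdot\mathbf v\le3\kappa,\qquad \|\mathbf a'\mp d\kappa R\,\mathbf e_j\|_\infty\le\kappa R.\tag{2}$$
It follows that $\|\mathbf a'\|_1\le2d\kappa R$ and $\|\mathbf a\|_1\le3\kappa+3\|\mathbf a'\|_1\le8d\kappa R$. This proves the first claim with $K=80d^2\kappa^2$.

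For the second claim, let $\mathbf t\in\mathbb Z^d$ have $\|\mathbf t\|_\infty\le H^{d-1}$, and suppose that $\mathbf a\cdot\mathbf t\le0$ for all $\mathbf a\in U_H$. We show that $\mathbf t=\mathbf 0$. Write $\mathbf t=t_1\mathbf v+(0,\tilde{\mathbf t})$ and $\rho=\kappa R\|\tilde{\mathbf t}\|_\infty$. For every $\mathbf a\in U_H$,
$$\mathbf a\cdot\mathbf t=t_1(\mathbf a\cdot\mathbf v)+\mathbf a'\cdot\tilde{\mathbf t},\qquad |t_1(\mathbf a\cdot\mathbf v)|\le3\kappa\Big(\frac HR\Big)^{d-1}\le\frac3{10d},\qquad|\mathbf a'\cdot\tilde{\mathbf t}|\le2d\rho .$$
Apply (2) at a coordinate where $\tilde{\mathbf t}$ is largest in absolute value. This gives $\mathbf a_+,\mathbf a_-\in U_H$ with $\mathbf a_+'\cdot\tilde{\mathbf t}\ge\rho$ and $\mathbf a_-'\cdot\tilde{\mathbf t}\le-\rho$.

From $\mathbf a_+\cdot\mathbf t\le0$ we get $\rho\le3/(10d)$. Hence $|\mathbf a\cdot\mathbf t|\le3(2d+1)/(10d)<1$ for all $\mathbf a\in U_H$. These inner products are integers, so they all vanish. Consequently $t_1(\mathbf a_+\cdot\mathbf v)\le-\rho$ and $t_1(\mathbf a_-\cdot\mathbf v)\ge\rho$. This forces $t_1=0$ and $\rho=0$, so $\mathbf t=\mathbf 0$. ∎

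### 4.2 Nesting the Grids

We nest $k$ grids, with grid 1 the coarsest. A test for grid $i$ pays for the length of its normal once at each of the levels $1,\dots,i$. Finer grids must therefore use shorter normals, and we choose their lengths to balance the costs.

*Proof of Theorem 1.* Let $k=\lceil(\log n)^{1/d}\rceil$, and define $L$ by $4dK^k2^L=n$. For large $n$ we have $0<L\le k^d$. Put
$$g_i=L\Big/\binom{i+d-1}{d-1}\quad(0\le i\le k),\qquad h_i=g_i/i\quad(1\le i\le k).$$
Since $g_{i-1}/g_i=(i+d-1)/i$, we have $g_{i-1}-g_i=(d-1)h_i$. Telescoping from $g_0=L$ gives
$$i\,h_i+(d-1)\sum_{j\le i}h_j=L\qquad(1\le i\le k).\tag{3}$$

Let $H_i=\lfloor2^{h_i}\rfloor$, $M_i=H_i^{d-1}$ and $Q_i=\{0,\dots,M_i-1\}^d$. By Lemma 3, the midpoint tests of the normals in $U_{H_i}$ separate $Q_i$. Set $P_k=Q_k$, and use Lemma 2 to form $P_i=Q_i+\tau_iP_{i+1}$ for $i=k-1,\dots,1$. The resulting tests separate $P=P_1$. They are upright because all levels share the same $\mathbf v$.

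We first count tests. A nonzero integer vector $\mathbf a$ has $|\mathbf a\cdot Q_j|\le\|\mathbf a\|_1M_j$. By (3), the number of tests that descend from level $i$ is at most
$$\sum_{\mathbf a\in U_{H_i}}\prod_{j\le i}|\mathbf a\cdot Q_j|\ \le\ 2d\,(KH_i)^i\prod_{j\le i}M_j\ \le\ 2dK^i2^L .$$
Summing over $i$ gives at most $4dK^k2^L=n$ tests.

We next count points. Since $H_i\ge2^{h_i-1}$,
$$\log|P|=d(d-1)\sum_{i\le k}\log H_i\ \ge\ d(L-g_k)-d(d-1)k .$$
Here $L=\log n-O(k)$ and $g_k\le(d-1)!\,L/k^{d-1}\le(d-1)!\,k$. Thus $\log|P|\ge d\log n-O(k)$, and Lemma 1 completes the proof. ∎

### 4.3 Consequences

An auditor might try to shorten the catalog by considering only fair classifiers, or by tolerating explanations that get a few individuals wrong. The following Corollary limits both strategies.

**Corollary 1.** *Let $r\ge1$ be an integer and let $N$ be large. There is a population of $2rN$ individuals in general position, divided into two equal groups, and a family of at least $N^d2^{-c_d(\log N)^{1/d}}$ linear allocations such that:*

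1. *each allocation selects the same fraction of both groups;*
2. *each is the output of the $\epsilon$-fair SVM of [2], for suitable training labels, a large enough penalty $C$, and every $\epsilon\ge0$;*
3. *each needs its own planner, even if that planner need only explain some allocation that differs from it on fewer than $r$ individuals.*

Tolerating errors on a small fraction $\eta$ of the population can therefore still require $(1/\eta)^{d-o(1)}$ planners.

The construction also improves Theorem 3.10 of [10] whenever the domain has dimension at least two. As there, the *pieces* of a continuous piecewise affine function are connected open sets on which it is affine and whose closures cover the domain. Its *components* are the distinct affine functions that occur on them.

**Corollary 2.** *For $d\ge2$ and all large $n$, some continuous piecewise affine function on $\mathbb R^{d-1}$ has at most $n$ components and requires $n^d2^{-O((\log n)^{1/d})}$ pieces.*

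Both proofs are in the Appendix. The first replaces each individual with a small balanced cluster. The second places a truncated peak at each point of $P$.

## 5 Sensitivity to the Number of Types

Before it is perturbed, the population of Theorem 1 may use more types as $n$ grows. We now hold the number of types fixed. Let $F_{-1}=1$, $F_0=0$ and $F_{j+1}=F_j+F_{j-1}$.

**Theorem 2.** *Fix $s\ge d\ge2$ and $\gamma>0$. For all large $n$, some population of $n$ individuals in $\mathbb R^d$ with at most $s$ types has*
$$\pi(\mathcal X)\ \ge\ n^{\,d-1/F_{s-d+1}-\gamma}.$$

### 5.1 Adding One Type at a Time

We replace integer grids with product sets that have small projections along any fixed list of generic normals.

**Lemma 4.** *Let $\lambda_1,\dots,\lambda_\nu$ be algebraically independent reals, and let $D,E$ be positive integers. There is a set $A\subset\mathbb R$ of size $E^{D^\nu}$ such that*
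$$|\mu_1A+\dots+\mu_dA|\le(dE)^{(D+1)^\nu}\qquad\text{for all }\mu_1,\dots,\mu_d\in\{0,1,\lambda_1,\dots,\lambda_\nu\}.$$

*Proof.* Take all polynomials with coefficients in $\{0,\dots,E-1\}$ and degree less than $D$ in each variable, and let $A$ be their values at $(\lambda_1,\dots,\lambda_\nu)$. These values are distinct. Each element of the sumset is the value of a polynomial with coefficients in $\{0,\dots,dE-1\}$ and degree at most $D$ in each variable. ∎

The *load* of a normal is one plus the number of its tests. Suppose that, in Lemma 2, the tests in $T'$ with normal $\mathbf a$ are its midpoint tests on $Q$. Then nesting multiplies the load of $\mathbf a$ by at most $|\mathbf a\cdot Q|$.

Each stage of the construction introduces one normal with a light load, and the next stage uses up its spare capacity. This one-stage delay produces the Fibonacci recurrence.

*Proof of Theorem 2.* Let $\sigma>0$ be small, let $\nu=ds$, and put $r=N^{D^\nu}$. Choose the integer $D$ large, and then the integer $N$ large, so that $d\le r^\sigma$ and
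$$(dN^{F_j})^{(D+1)^\nu}=d^{(D+1)^\nu}\,r^{F_j(1+1/D)^\nu}\le r^{F_j+\sigma}\qquad(0\le j\le s).\tag{4}$$

For $j=0,\dots,s-d$, we construct a set $P_j$ of $r^{dF_{j+1}-1}$ points, separated by tests that draw on a list of $d+j$ normals. In suitable coordinates, the following will hold.

- **(a)** The list contains $\mathbf e_1,\dots,\mathbf e_d$. The other $j$ normals, which we call *retired*, have all entries strictly positive.
- **(b)** Every normal has load at most $r^{F_{j+1}+(j+1)\sigma}$.
- **(c)** The normal $\mathbf e_1$ has load at most $r^{F_{j-1}+(j+1)\sigma}$.

By (a), the tests are upright with $\mathbf v=(1,\dots,1)$.

For $j=0$, take the $r^{d-1}$ integer points with $0\le p_1,\dots,p_{d-1}<r$ and $p_1+\dots+p_d=0$. Every nonzero difference of two such points has a positive coordinate. The midpoint tests of $\mathbf e_1,\dots,\mathbf e_d$ therefore separate them, with loads at most $dr\le r^{1+\sigma}$.

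Now suppose that stage $j<s-d$ has been built.

*The outer set.* Perturb the retired normals so that their entries are algebraically independent, preserving both (a) and the separation of $P_j$. Extend these entries to a list of $\nu$ algebraically independent reals. Apply Lemma 4 with $E=N^{F_j}$, and let $Q=A^d$. Then $|A|=r^{F_j}$. By (4), $|\mathbf a\cdot Q|\le r^{F_j+\sigma}$ for every current normal $\mathbf a$, and also for
$$\mathbf f=-(\mathbf e_1+\dots+\mathbf e_{d-1}).$$

*The normals.* For a small $\delta>0$, replace $\mathbf e_1$ in all its tests by $\mathbf e_1'$, and add one new normal $\mathbf f'$, where
$$\mathbf e_1'=\mathbf e_1-\delta\mathbf e_d,\qquad \mathbf f'=\mathbf f+2\delta\mathbf e_d .$$
The set $P_j$ remains separated when $\delta$ is small.

*Separating $Q$.* Give $\mathbf f'$ the thresholds of the midpoint tests of $\mathbf f$ on $Q$. Give every other normal its own midpoint tests on $Q$. For small $\delta$, these tests handle every ordered pair of distinct $\mathbf p,\mathbf q\in Q$:

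1. If $p_i>q_i$ for some $i<d$, use $\mathbf e_i$, or $\mathbf e_1'$ when $i=1$.
2. Otherwise, if $p_i<q_i$ for some $i<d$, then $\mathbf f\cdot\mathbf p>\mathbf f\cdot\mathbf q$. Use $\mathbf f'$.
3. Otherwise the points differ only in coordinate $d$. Use $\mathbf e_d$ if $p_d>q_d$, and use $\mathbf e_1'$ if $p_d<q_d$.

*Counting.* Lemma 2 gives a separated set $P_{j+1}=Q+\tau P_j$ of size $r^{dF_j}\,r^{dF_{j+1}-1}=r^{dF_{j+2}-1}$. Since $|\mathbf e_1'\cdot Q|\le|A|^2$, property (c) bounds the new load of $\mathbf e_1'$ by
$$r^{2F_j+F_{j-1}+(j+1)\sigma}=r^{F_{j+2}+(j+1)\sigma}.$$
By (b), each of the other old normals has new load at most
$$r^{F_j+\sigma}\,r^{F_{j+1}+(j+1)\sigma}=r^{F_{j+2}+(j+2)\sigma}.$$
The normal $\mathbf f'$ had no tests on $P_j$, so its load is $|\mathbf f\cdot Q|\le r^{F_j+\sigma}$.

*Restoring (a).* We have
$$\delta\,\mathbf e_d=\mathbf f'+\mathbf e_1'+\sum_{1<i<d}\mathbf e_i,\qquad \mathbf e_1=\mathbf e_1'+\delta\mathbf e_d .$$
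Thus $\mathbf f'$, $\mathbf e_1'$ and the $\mathbf e_i$ with $1<i<d$ form a basis. In this basis, all the old coordinate normals have nonnegative coefficients, and $\mathbf e_d$ has strictly positive ones. Every retired normal therefore has strictly positive coefficients. Retire $\mathbf e_d$ and change coordinates so that the new basis is the standard one, with $\mathbf f'$ first. Properties (a)–(c) now hold at stage $j+1$.

Finally, write $F=F_{s-d+1}$. Stage $s-d$ has $r^{dF-1}$ points, $s$ normals and at most $s\,r^{F+s\sigma}$ tests. Given $n$, take the largest $N$ for which this last quantity is at most $n$. Consecutive values of $N$ change $r$ by a bounded factor. Lemma 1 therefore gives
$$\pi(\mathcal X)=\Omega\big(n^{(dF-1)/(F+s\sigma)}\big),$$
with a constant depending on $d$, $s$ and $\sigma$. Taking $\sigma$ small proves the Theorem. ∎

### 5.2 The Exact Exponent in the Plane

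A *monotone path* in an arrangement of nonvertical lines is the graph of a continuous function that is contained in the union of the lines. Its length is one more than its number of turns. Let $\Lambda_s(n)$ be the greatest such length over arrangements of $n$ lines with at most $s$ slopes. Dumitrescu [11] proved that, for every fixed $s\ge4$,
$$\Lambda_s(n)=O\big(n^{2-1/F_{s-1}}\big).\tag{5}$$
This is stated in our indexing of the Fibonacci numbers. For example, ten slopes give $O(n^{67/34})$.

**Theorem 3.** *Fix $s\ge4$. The largest value of $\pi(\mathcal X)$ over planar populations of $n$ individuals with at most $s$ types is $n^{2-1/F_{s-1}+o(1)}$. Likewise, $\Lambda_s(n)=n^{2-1/F_{s-1}+o(1)}$.*

*Proof.* By Theorem 2 and (5), it suffices to prove that $\pi(\mathcal X)\le2\Lambda_s(2n)$ for every such population. We may assume $\pi(\mathcal X)\ge2$.

Take classifiers for a largest antichain. Without changing their allocations, adjust them so that no individual lies on a decision boundary and each has $\theta_2\ne0$. At least half agree on the sign of $\theta_2$. After rescaling them, and negating all scores if necessary, we have $J\ge\pi(\mathcal X)/2$ classifiers with $\boldsymbol\theta=(\xi_j,1)$. Their allocations are the nonempty sets
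$$S_j=\{i:\ell_i(\xi_j)>-b_j\},\qquad\text{where }\ell_i(\xi)=x_{i1}\xi+x_{i2}.$$
Equal values of $\xi_j$ would give nested allocations, so we may order them as $\xi_1<\dots<\xi_J$.

Perturb the scores slightly and choose a small generic $\delta>0$. The $2n$ lines $\ell_i\pm\delta$ then are distinct, have at most $s$ slopes, have no triple point, and have no crossing at any $\xi_j$. The graph of
$$\phi(\xi)=\max_j\Big(\min_{i\in S_j}\ell_i(\xi)+(-1)^j\delta\Big)$$
is a monotone path in their arrangement.

At $\xi_j$, the $j$th term exceeds $-b_j$. Every other term is below $-b_j$, because every other allocation contains an individual outside $S_j$. At $\xi_j$ the path is therefore on a raised line if $j$ is even and on a lowered line if $j$ is odd. It must turn between each $\xi_j$ and $\xi_{j+1}$, so its length is at least $J$. ∎

## 6 Discussion

Welfare weights offer a way to state the values implicit in one classifier. Our results show that they need not offer a compact account of a hypothesis class. Some populations admit nearly as many mutually conflicting priorities as labelings, and requiring group parity does not remove the conflict. A small number of types already produces much of the effect: in the plane, ten types can force $n^{67/34-o(1)}$ planners.

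These are worst-case statements. The populations use features at many scales of precision, and we make no claim about typical data. We have also not shown that the power $1/d$ in Theorem 1 is optimal, or that the exponent in Theorem 2 is exact when $d\ge3$.

## 7 Appendix

### 7.1 Proof of Corollary 1

Take the antichain of Theorem 1 on $N$ individuals. Lower the classifiers' intercepts slightly so that nobody lies on a decision boundary. Replace each individual by $2r$ copies, with $r$ in each group.

The two groups now have the same mean feature vector. Subject to this linear constraint, any $d+1$ positions can be prescribed freely, since one further individual can restore the equality. General position is therefore dense among the placements that satisfy the constraint. Choose such a placement close enough to the original that none of our classifiers changes a decision. Each allocation is then a union of clusters, which proves the first claim.

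The $\epsilon$-fair SVM minimizes $\frac12\|\boldsymbol\theta\|^2$ plus $C$ times the total hinge loss, subject to
$$\Big|\frac1n\sum_i(z_i-\bar z)(\boldsymbol\theta\cdot\mathbf x_i+b)\Big|\le\epsilon,$$
where $z_i\in\{0,1\}$ denotes group membership. Because the group means agree, the left side is zero for every classifier. Given an allocation $S$ in our family, label exactly its members positive. A multiple of its classifier has zero hinge loss. Once $C$ exceeds that classifier's objective value, every optimum has total hinge loss below one and so selects exactly $S$. This proves the second claim.

For the third, suppose that one planner explains $\hat S$ and $\hat S'$, which differ on fewer than $r$ individuals from distinct members $S$ and $S'$ of the family. Some cluster lies in $S\setminus S'$. More than $r$ of its members lie in $\hat S$, and fewer than $r$ lie in $\hat S'$. Hence $\hat S\not\subseteq\hat S'$, and by symmetry $\hat S'\not\subseteq\hat S$. This is impossible, since the allocations explained by one planner form a chain. ∎

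### 7.2 Proof of Corollary 2

Run the construction of Theorem 1 with a budget of $N$ tests, obtaining $P$ and $k=\lceil(\log N)^{1/d}\rceil$. By (3), $\prod_jM_j\le N$. Every nonzero integer vector $\mathbf a$ therefore satisfies
$$|\mathbf a\cdot P|\le\|\mathbf a\|_1^k\,N.\tag{6}$$

Write each point as $\mathbf p=(0,\boldsymbol\xi_{\mathbf p})+\eta_{\mathbf p}\mathbf v$ with $\boldsymbol\xi_{\mathbf p}\in\mathbb R^{d-1}$. In these coordinates, a hyperplane $\mathbf a\cdot\mathbf p=c$ with $\mathbf a\cdot\mathbf v>0$ is the graph of an affine function of $\boldsymbol\xi$ with gradient $-\mathbf a'/(\mathbf a\cdot\mathbf v)$. We identify each test with this function. The positions $\boldsymbol\xi_{\mathbf p}$ for $\mathbf p\in P$ are distinct, because upright tests cannot separate in both orders two points that differ by a multiple of $\mathbf v$.

The gradients arising from integer normals are dense in $\mathbb R^{d-1}$. Independently of $N$, fix $d+1$ of them, $\mathbf g_0,\dots,\mathbf g_d$, with $\mathbf g_0$ interior to the simplex spanned by the others. For small $\delta>0$, put
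$$\psi_{\mathbf p}(\boldsymbol\xi)=\eta_{\mathbf p}+\min\Big\{\mathbf g_0\cdot(\boldsymbol\xi-\boldsymbol\xi_{\mathbf p})-\delta,\ \min_{1\le i\le d}\mathbf g_i\cdot(\boldsymbol\xi-\boldsymbol\xi_{\mathbf p})\Big\}.$$
Let $\phi_{\mathbf p}$ be the minimum of $\psi_{\mathbf p}$ and all tests that pass strictly above $\mathbf p$. Let $\phi=\max_{\mathbf p\in P}\phi_{\mathbf p}$. By (6), $\phi$ has at most $2^{O(k)}N$ components.

For $\mathbf q\ne\mathbf p$, some test passes strictly below $\mathbf p$ and strictly above $\mathbf q$, and this test bounds $\phi_{\mathbf q}$ from above. Hence there are disjoint balls around the $\boldsymbol\xi_{\mathbf p}$, independent of $\delta$, on which $\phi=\psi_{\mathbf p}$ for all small $\delta$.

The $\mathbf g_0$ term is the strict minimum in $\psi_{\mathbf p}$ on an open simplex of diameter $O(\delta)$, which lies inside the ball when $\delta$ is small. Some piece of $\phi$ meets this simplex, and so $\phi$ equals that affine function on the whole piece. Just outside the closed simplex, $\phi$ is strictly smaller than that function. Since the piece is open and connected, it lies within the simplex. Thus $\phi$ needs at least $|P|$ pieces.

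Taking $N=\lfloor n\,2^{-c(\log n)^{1/d}}\rfloor$ for a large enough constant $c$ leaves at most $n$ components and gives the stated bound. ∎
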